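# From Identifiability to Algorithms: Orbit Recovery over $SO(3)$ without Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

In orbit recovery over $SO(3)$ we see noisy, randomly rotated copies of a function on the sphere with band limit $N$, and we want to find the function up to rotation. Liu and Moitra [LM21] gave a quasi-polynomial time algorithm for randomly perturbed signals. In their analysis the perturbation does two jobs: it makes the samples determine the signal, and it makes the signal easy to compute. We ask whether the second job needs any assumption beyond the first.

At the quasi-polynomial scale it does not. If $m$ samples at noise level $\sigma$ determine a signal to some accuracy information-theoretically, then our algorithm recovers it to that accuracy in time $(N\sigma m)^{O(\log N)}$. This holds for every signal. The main step is a list recovery algorithm whose exponent $\log N$ is optimal. It rests on a new covering theorem for moment matrices of low rank.

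At the polynomial scale a further assumption is needed. We construct signals that are stably determined by their degree-three invariants, so that $\sigma^6\,\mathrm{poly}(N)$ samples suffice, but whose recovery from any polynomial number of samples is NP-hard. Even time $N^{(\log N)^{0.3}}$ is not enough, unless SAT has randomized quasi-polynomial time algorithms. Under this assumption, the largest possible gap between the statistical and computational costs of the problem is quasi-polynomial.

## 1 Introduction

This paper is about the computational cost of orbit recovery over $SO(3)$. An instance consists of

1. an unknown function $f$ on the sphere, with $\|f\|\le 1$, built from spherical harmonics of degree at most $N$, and
2. a known noise level $\sigma\ge 1$.

Each sample is $Rf+\sigma\zeta$, where $R$ is a uniformly random rotation and $\zeta$ is standard Gaussian noise. The task is to find $f$ up to rotation. The problem is a model for combining unaligned three-dimensional images in cryo-electron tomography.

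The standard algorithm is frequency marching, which solves for the harmonics one degree at a time [BBK+23]. Liu and Moitra [LM21] proved that a version of it reaches accuracy $\epsilon$ in time $(N/\delta)^{O(\log N)}\mathrm{poly}(\sigma/\epsilon)$ when the coefficients of $f$ are perturbed by Gaussians of size $\delta$. Bendory, Edidin, Katz and Kreymer [BEKK25] showed that it recovers generic signals with three shells from their degree-three invariants. Recent work treats models with projections [WW26, BBE+26], again for generic signals.

Some assumption on the signal is unavoidable. Already over $SO(2)$ there are signals that require $\sigma^{\Omega(N)}$ samples as $\sigma\to\infty$ [BNR20]. But this obstacle is statistical, and the weakest assumption that removes it is simply that the samples contain the answer. We ask whether that assumption is also enough for computation.

### 1.1 Identifiability, Stability and Efficiency

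Liu and Moitra divide the analysis of a method of moments into three tasks.

1. **Identifiability.** Show that the low-order moments determine the signal.
2. **Stability.** Show that they still do so when they are known only approximately.
3. **Efficiency.** Give a fast algorithm that finds the signal.

In their work one condition number bound drives all three, so it does not reveal whether the third task is a separate difficulty. Our question is:

> *Over $SO(3)$, do identifiability and stability by themselves imply efficiency?*

We ask this one signal at a time. The signal may have symmetries or missing frequencies, and the linear systems of frequency marching may all be singular.

### 1.2 Our Techniques

**The algorithm.** We use $O(\log N)$ moments even when three determine the signal. Polynomials of degree $d$, restricted to the orbit of $f$, span a space of dimension at most $k=(2dN+1)^3$. So the moment matrix has rank at most $k$. We guess a coordinate of $f$ and condition the moment matrix on the guess. By the Chinese remainder theorem, two different guesses must share the rank between them. Thus either the correct guess lowers the rank by a constant factor, or we can recognize it as the only guess that does not. After $O(\log k)$ guesses, we can read off every coordinate.

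The difficulty is precision. The relevant eigenvalues can be quasi-polynomially small, and guessing to that accuracy would cost a second logarithm in the exponent. We therefore impose each guess through a penalty, and replace the rank by the sum of the $\alpha$-th powers of the eigenvalues, with $\alpha\approx 1/\log(1/\epsilon)$. This potential obeys an approximate form of the same sharing inequality, and it needs guesses of only inverse polynomial accuracy.

**The lower bound.** We encode the solution of a formula in a signal whose low-order moments can be computed without knowing the solution. The reduction can then simulate the samples. The solution is stored in the phases of frequencies that have no short integer relations, so low-order moments do not see it.

We still need the third moment to determine the solution, and for this we use positivity. A harmonic $h$ of very high degree defines a nonnegative function on the sphere that is quadratic in $h$. The degree-three invariants can force the low frequencies of the signal to follow this function. We arrange that it is nonnegative only when the hidden phases satisfy the formula.

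### 1.3 Our Results

Our main result needs no assumption beyond statistical recoverability.

**Theorem 1.1 (informal).** *If $m$ samples are enough to distinguish $f$ from each signal that is $\epsilon$-far from its orbit, then $f$ can be recovered to accuracy $\epsilon$ with time and samples $(N\sigma m)^{O(\log N)}$.*

The formal statement is Theorem 2.5. It follows from a result that holds even for signals that cannot be identified.

**Theorem 1.2 (informal).** *For every $f$, time and samples $(N\sigma/\epsilon)^{O(\log N)}$ suffice to compute a list containing an $\epsilon$-approximation to $f$. The exponent cannot be improved to $o(\log N)$.*

The two parts are Theorem 2.4 and Proposition 7.2. The quasi-polynomial loss in Theorem 1.1 is also necessary.

**Theorem 1.3 (informal).** *Consider signals that are determined, to any fixed accuracy, by an inverse polynomial approximation of their degree-three invariants. Recovering them from samples to accuracy $0.1$ is NP-hard under randomized reductions. It takes more than $N^{(\log N)^{0.3}}$ time unless SAT has randomized quasi-polynomial time algorithms.*

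The formal statement is Theorem 2.6. It also shows that the orbit tensor decomposition problem of [LM21] is NP-hard without smoothing. For these signals, three moments suffice statistically, no constant number of moments gives a polynomial time algorithm, and $O(\log N)$ moments give a quasi-polynomial one.

Theorem 1.1 does not improve the bound of [LM21] on smoothed signals, which is polynomial in $\sigma$. Theorem 2.6 shows that such a bound cannot extend to all stable signals.

### 1.4 Relations to Gaussian Mixtures and Hardness of Learning

The closest earlier work to our algorithm is by Diakonikolas and Kane [DK20]. They use moments to find a space of polynomials of codimension $k$ that nearly vanish on the unknown parameters, and they cover its near-zero set by recursively fixing coordinates. This overall plan is theirs. For mixtures of $k$ Gaussians it gives them the bound $(k/\epsilon)^{O(\log^2k)}$, and we expect that their cover could be used here with exponent $\log^2N$. Our soft conditioning and its potential give the optimal exponent. Faster density estimators for Gaussian mixtures are now known [DK25, TH26], but a density estimate does not supply a signal. Indeed, the sample distributions of our hard instances are easy to approximate.

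On the hardness side, Bandeira, Charikar, Singer and Zhu [BCSZ14] showed that aligning adversarial observations is NP-hard. Our observations are drawn from the model. Bendory, Mickelin and Singer [BMS21] give evidence for a gap under a sparsity prior, whereas our signals are identifiable among all band-limited functions. Blanc, Koch, Strassle and Tan [BKST25] obtain computational-statistical tradeoffs from NP-hardness in PAC learning. Like them, and like [KS99], we protect the witness with an error-correcting code.

Several other ingredients have precedents. Sparse Fourier supports hide phases from moments in [BNR20]. Witnesses whose local statistics can be simulated appear in quantum zero knowledge [BG22]. Sums of Gaussian beams realize prescribed measures in [JZ99].

### 1.5 Paper Organization

Section 2 sets up the problem and states the theorems. Section 3 relates moments to samples. Section 4 gives the algorithm and Section 5 proves the covering theorem behind it. Section 6 proves the lower bound, with one lemma deferred to Appendix A. Section 7 treats multiple shells, mixtures and the optimality of the exponent.

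## 2 Preliminaries

### 2.1 Spherical Harmonics

Integrals over $S^2$ and $SO(3)$ use the invariant probability measures. Let $\mathcal H_L$ be the space of real spherical harmonics of degree $L$, and let $V_N=\bigoplus_{L\le N}\mathcal H_L$. We write $f_L$ for the component of $f$ in $\mathcal H_L$. An orthonormal basis identifies $V_N$ with $\mathbb R^n$, where $n=(N+1)^2$. We assume $N\ge2$. Norms of tensors are Frobenius norms.

**Fact 2.1.** *The following are standard.*

1. *If $v\in\mathcal H_L$ then $\|v\|_\infty\le\sqrt{2L+1}\,\|v\|$. A rotation by angle $t$ moves $f\in V_N$ by at most $Nt\|f\|$.*
2. *We have $f_L(\mathbf x)=\int f(\mathbf n)Z_L(\mathbf n\cdot\mathbf x)\,d\mathbf n$, where $Z_L$ is $2L+1$ times the Legendre polynomial and $|Z_L|\le 2L+1$.*
3. *The nonnegative kernel $\mathcal K_k(t)=(k+1)\left(\frac{1+t}2\right)^k$ equals $\sum_{L\le k}\mu_L(k)Z_L(t)$, where*
$$\mu_L(k)=\prod_{i=1}^L\frac{k+1-i}{k+1+i}\ \ge\ 1-\frac{L(L+1)}{k+1}.$$

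### 2.2 Problem Formulation

Let $\mathcal D_f$ be the distribution of $Rf+\sigma\zeta$, and put $\mathrm{dist}(f,g)=\min_R\|Rf-g\|$. The moments of $f$ are
$$M_j(f)=\int (Rf)^{\otimes j}\,dR .$$
We write $T(f)=M_3(f)$. This tensor records the degree-three invariants, and it is the orbit tensor of [LM21].

**Definition 2.2.** A signal $f$ is *$(\epsilon,m)$-distinguishable* if the following holds for each $g\in V_N$ with $\|g\|\le1$ and $\mathrm{dist}(f,g)>\epsilon$. Some test, which may depend on $f$ and $g$, tells $\mathcal D_f$ from $\mathcal D_g$ using $m$ samples, with both error probabilities at most $1/3$.

**Definition 2.3.** A signal $f$ is *$(\epsilon,\tau)$-stable* if every $g\in V_N$ with $\|T(g)-T(f)\|\le\tau$ satisfies $\mathrm{dist}(f,g)\le\epsilon$.

Stability implies distinguishability (Corollary 3.2). Our algorithm needs only the weaker property, and our lower bound holds under the stronger one. Throughout, the unknown $f$ lies in $V_N$ and has norm at most $1$.

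**Theorem 2.4.** *For $0<\epsilon\le1$, Algorithm 1 uses $(N\sigma/\epsilon)^{O(\log N)}$ samples and time. For every $f$, with probability $0.99$ its output list contains some $g$ with $\|g-f\|\le\epsilon$.*

**Theorem 2.5.** *There is an algorithm that, given $m\ge 1$, uses $(N\sigma m)^{O(\log N)}$ samples and time. For every $f$, with probability $0.9$ it outputs $\tilde f\in V_N$ with $\|\tilde f\|\le1$ and $d_{TV}(\mathcal D_f,\mathcal D_{\tilde f})\le1/(4m)$. In that case $\mathrm{dist}(f,\tilde f)\le\epsilon$ for every $\epsilon$ such that $f$ is $(\epsilon,m)$-distinguishable.*

**Theorem 2.6.** *There is an absolute constant $C$ such that the following holds for all fixed $\epsilon,\kappa>0$. Call a randomized algorithm a* learner *if, given samples of any $(\epsilon,N^{-C})$-stable $f$, it outputs $\tilde f$ with $\mathrm{dist}(f,\tilde f)\le0.1$ with probability $0.9$.*

1. *If there is a polynomial time learner for $\sigma=\lceil N^\kappa\rceil$, then $\mathsf{NP}=\mathsf{RP}$.*
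2. *If there is a learner for $\sigma=\lceil N^\kappa\rceil$ with running time $N^{(\log N)^{0.3}}$, then SAT has a randomized quasi-polynomial time algorithm. The same follows from a learner for all $\sigma$ with running time $N^{\mathrm{polylog}\,N}\sigma^{O(1)}$.*
3. *Fix $d\ge3$ and $C'>0$. Suppose a polynomial time algorithm, given $M_1(f),\dots,M_d(f)$ to accuracy $N^{-C'}$, finds $g$ with $\|T(g)-T(f)\|\le N^{-C}$. Then $\mathsf{NP}=\mathsf{RP}$.*

Our upper bounds count operations on real numbers, with eigenvalue computations at polynomial cost. The reductions are ordinary randomized Turing machines.

**Remark.** The signals in [LM21] are complex-valued. Such a signal is a pair of real signals rotated together, which Corollary 7.1 covers. The lower bound applies to that model too, since the imaginary part of a sample of a real signal is pure noise.

## 3 Moments and Samples

### 3.1 Estimating Moments

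**Lemma 3.1** (cf. [BBK+23]). *Each entry of $M_j(f)$ has an unbiased estimator from one sample with variance at most $(4j\sigma^2)^j$.*

*Proof.* Let $\mathrm{He}_a$ be the monic Hermite polynomial. For $|x|\le1$ and a standard Gaussian $\zeta$,
$$\sigma^a\mathrm{He}_a(x/\sigma+\zeta)=\sum_i\binom ai x^{a-i}\sigma^i\mathrm{He}_i(\zeta).$$
This has mean $x^a$ and second moment at most $4^aa!\,\sigma^{2a}$. Condition on $R$ and multiply over the coordinates. ∎

**Corollary 3.2.** *An $(\epsilon,\tau)$-stable signal can be recovered to accuracy $\epsilon$, with probability $0.9$, from $m=O(N^6\sigma^6/\tau^2)$ samples. In particular it is $(\epsilon,m)$-distinguishable.*

*Proof.* By Chebyshev's inequality we can estimate $T(f)$ to within $\tau/2$. Output the $g$ in the unit ball for which $T(g)$ is closest to the estimate. ∎

### 3.2 Simulating Samples

In the other direction, when the noise is large the low-order moments are enough to produce samples.

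**Lemma 3.3.** *Suppose $\sigma$ is larger than an absolute constant, $d\ge1$, and we are given tensors within $\sigma^{-d-1}$ of $M_1(f),\dots,M_d(f)$. Then in expected time $(N\sigma d)^{O(d)}$ we can sample from a distribution within total variation distance $O(\sigma^{-d-1})$ of $\mathcal D_f$.*

*Proof.* The density of $Rf/\sigma+\zeta$ with respect to the standard Gaussian is
$$\psi(y)=\sum_{j\ge0}\frac{\langle M_j(f),\mathrm{He}_j(y)\rangle}{j!\,\sigma^j},$$
where $\mathrm{He}_j$ now denotes the Hermite tensor. The terms are orthogonal, with squared norms $\|M_j(f)\|^2/(j!\,\sigma^{2j})$. Hence $\mathbb E\psi^2\le e$. Let $\tilde\psi$ be the sum over $j\le d$ formed from the given tensors. It is within $O(\sigma^{-d-1})$ of $\psi$ in $L^2$.

Clip $\tilde\psi$ to $[0,\sigma^{d+1}]$. Clipping is $1$-Lipschitz and $\mathbb E(\psi-\sigma^{d+1})_+\le e\sigma^{-d-1}$, so the result is within $O(\sigma^{-d-1})$ of $\psi$ in $L^1$. Rejection sampling from the clipped function takes $O(\sigma^{d+1})$ trials in expectation. Multiply the output by $\sigma$. ∎

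### 3.3 The Moment Matrix of an Orbit

Let $\mathcal P_d$ be the space of real polynomials of degree at most $d$ on $\mathbb R^n$, with the monomials as an orthonormal basis. By a *form* on $\mathcal P_d$ we mean a positive semidefinite quadratic form $\Sigma$, identified with its matrix. Its eigenvalues are $\lambda_1(\Sigma)\ge\lambda_2(\Sigma)\ge\cdots$, padded with zeros. We say that $\Sigma$ *$K$-dominates* a point $x$ if
$$p(x)^2\le K\,\Sigma(p)\qquad\text{for all }p\in\mathcal P_d .$$

**Lemma 3.4.** *Let $\Sigma_f(p)=\int p(Rf)^2\,dR$ and $k=(2dN+1)^3$. Then $\Sigma_f$ has rank at most $k$, has trace at most $d+1$, and $k$-dominates $f$.*

*Proof.* For $j\le d$, the representation $V_N^{\otimes j}$ contains only degrees up to $dN$. So $R\mapsto p(Rf)$ lies in the span $\mathcal E$ of the matrix coefficients of $\mathcal H_0,\dots,\mathcal H_{dN}$. Since $\dim\mathcal E\le k$, the rank bound follows.

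Let $\{\phi_i\}$ be an orthonormal basis of $\mathcal E$. Since $\mathcal E$ is translation invariant, $\sum_i\phi_i(R)^2$ is constant, and so it equals $\dim\mathcal E$. Cauchy–Schwarz at $R=I$ gives the domination. Finally, the trace is at most $\sum_{j\le d}\|f\|^{2j}$. ∎

## 4 Algorithm

### 4.1 Algorithm Overview

By Lemma 3.4, it suffices to cover the set of points dominated by a form of approximately low rank. We do so by guessing coordinates. Once we know that $x_i\approx t$, every multiple of $x_i-t$ is small at $x$, and the form should charge little for it.

Given a rank $k$, a degree $d$ and an accuracy $0<\xi\le1/2$, set
$$\Lambda=\frac{32}{\xi^2},\qquad \alpha=\frac1{10\ln\Lambda},\qquad \gamma=\Lambda^{-15},\qquad \eta=\frac{(25k)^{-1/\alpha}}{2^dk}.\tag{1}$$
Then $\alpha\le1/48$. If $d\ge\ln k$ then $1/\eta\le(1/\xi)^{O(d)}$.

**Definition 4.1.** Let $\Sigma$ be a form on $\mathcal P_j$ with $j\ge1$. Its *soft conditioning* on $x_i=t$ is the form on $\mathcal P_{j-1}$ given by
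$$\Sigma_{i,t}(p)=\min_{q\in\mathcal P_{j-1}}\ \Sigma\big(p-(x_i-t)q\big)+\gamma^2\,\Sigma(q).$$
The *potential* of a form is $\Phi(\Sigma)=\sum_{s\le k}\lambda_s(\Sigma)^\alpha$. The guess $(i,t)$ is *light* if $\Phi(\Sigma_{i,t})\le\frac23\Phi(\Sigma)$, and *heavy* otherwise.

The form $\Sigma_{i,t}$ is a Schur complement, so it can be computed by linear algebra.

### 4.2 Formal Algorithm Description

**Algorithm 1: List Recovery**

*Input:* $N$, $\sigma$, $\epsilon$ and samples from $\mathcal D_f$.

1. Let $d$ be the least positive integer with $d\ge9\ln(2dN+1)$. Put $k=(2dN+1)^3$ and $\xi=\epsilon/(2\sqrt n)$.
2. Use Lemma 3.1 to compute a symmetric matrix $\hat\Sigma$ within $\eta/2$ of $\Sigma_f$.
3. Run Algorithm 2 on $\hat\Sigma+\frac\eta2I$, starting from an empty list, and output the list.

**Algorithm 2: Cover by Soft Conditioning**

*Input:* a form $\Sigma$ on $\mathcal P_j$.

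1. If $j=0$, return.
2. Compute $\Sigma_{i,t}$ for each $i\in[n]$ and each $t$ in a fixed $\gamma$-net of $[-1,1]$ of size $O(1/\gamma)$.
3. If every coordinate $i$ has a heavy guess, choose one such guess $t_i$ for each $i$ and add $(t_1,\dots,t_n)$ to the list.
4. Run Algorithm 2 on $\Sigma_{i,t}$ for every light guess $(i,t)$.

### 4.3 Analysis of Algorithm 1

The analysis rests on the following covering theorem, which does not involve a group. We prove it in Section 5.

**Theorem 4.2.** *Let $k\ge2$ and $d\ge3\ln k$. Let $\Sigma$ be a form on $\mathcal P_d$ with $\lambda_1(\Sigma)\le k$ and $\lambda_{k+1}(\Sigma)\le\eta$. Then Algorithm 2 runs in time $(n/\xi)^{O(d)}$. Every $x\in[-1,1]^n$ that is $k$-dominated by $\Sigma$ lies within $\ell_\infty$ distance $2\xi$ of the list.*

*Proof of Theorem 2.4.* We have $d=O(\log N)$. The entries of $\Sigma_f$ are moments of order at most $2d$. By Lemma 3.1 and Chebyshev's inequality, step 2 succeeds with probability $0.99$ using $(nd\sigma)^{O(d)}/\eta^2$ samples. Then $\Sigma=\hat\Sigma+\frac\eta2I$ satisfies
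$$\Sigma_f\preceq\Sigma\preceq\Sigma_f+\eta I .$$
By Lemma 3.4, $\Sigma$ meets the hypotheses of Theorem 4.2 and $k$-dominates $f$. So the list has a point within Euclidean distance $2\xi\sqrt n=\epsilon$ of $f$. ∎

*Proof of Theorem 2.5.* Let $\rho$ be a small constant multiple of $1/m$. Run Algorithm 1 with accuracy $\rho$ and project its list onto the unit ball. Since $d_{TV}(\mathcal D_f,\mathcal D_g)\le\|f-g\|$, some listed $g$ has $\mathcal D_g$ within $\rho$ of $\mathcal D_f$.

Round the random rotation to a grid of mesh $\rho/N$. This changes each $\mathcal D_g$ by at most $\rho$ and turns it into an explicit mixture of $\mathrm{poly}(N/\rho)$ Gaussians, which we can sample and evaluate. The Scheffé tournament [DL01, Chapter 6] selects a candidate within $O(\rho)$ of the truth whenever some candidate is within $O(\rho)$. It succeeds with probability $0.99$, and its cost is polynomial in $1/\rho$ and the number of candidates. This gives $\tilde f$.

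A test as in Definition 2.2 forces $m\cdot d_{TV}(\mathcal D_f,\mathcal D_g)\ge1/3$. Hence there is no such test for $g=\tilde f$, which proves the last claim. ∎

## 5 Analysis of Cover by Soft Conditioning

### 5.1 Properties of Soft Conditioning

First, a correct guess costs only a factor of two in domination, however small the eigenvalues of the form are.

**Lemma 5.1.** *We have $\lambda_s(\Sigma_{i,t})\le\lambda_s(\Sigma)$ for all $s$. If $\Sigma$ $K$-dominates $x$ and $|x_i-t|\le\gamma$, then $\Sigma_{i,t}$ $2K$-dominates $x$.*

*Proof.* Taking $q=0$ shows that $\Sigma_{i,t}$ is at most the restriction of $\Sigma$ to $\mathcal P_{j-1}$. This gives the first claim. For the second, take any $q$ and write $p=p_1+(x_i-t)q$. Then
$$p(x)^2\le2p_1(x)^2+2\gamma^2q(x)^2\le2K\big(\Sigma(p_1)+\gamma^2\Sigma(q)\big).$$
Minimize over $q$. ∎

The key lemma says that two separated guesses share the potential.

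**Lemma 5.2.** *Suppose $\lambda_{k+1}(\Sigma)\le\eta$, and let $t,t'\in[-1,1]$ satisfy $|t-t'|\ge\xi$. Then*
$$\Phi(\Sigma_{i,t})+\Phi(\Sigma_{i,t'})\le1.2\,\Phi(\Sigma)+3k\eta^\alpha .$$

*Proof.* Given $p,p'\in\mathcal P_{j-1}$, let $q=(p'-p)/(t-t')$. Then
$$p-(x_i-t)q=p'-(x_i-t')q .$$
Call this common polynomial $p_1$. Using $q$ in both minimizations gives
$$\Sigma_{i,t}(p)+\Sigma_{i,t'}(p')\le2\Sigma(p_1)+2\gamma^2\Sigma(q).$$
Multiplication by $x_i-t$ has operator norm at most $2$. So the linear maps $(p,p')\mapsto p_1$ and $(p,p')\mapsto q$ have norm at most $4/\xi$. We conclude that
$$\Sigma_{i,t}\oplus\Sigma_{i,t'}\preceq A_1^\top\Sigma A_1+\gamma^2A_2^\top\Sigma A_2,\qquad \|A_1\|_{\mathrm{op}}^2,\ \|A_2\|_{\mathrm{op}}^2\le\Lambda .$$

Let $\Sigma_0$ be the truncation of $\Sigma$ to its top $k$ eigenvalues, so that $\Sigma\preceq\Sigma_0+\eta I$. Put $X=A_1^\top\Sigma_0A_1$ and $Y=\gamma^2A_2^\top\Sigma_0A_2$. The direct sum is then at most $X+Y+2\Lambda\eta I$.

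The quantity we want to bound is a sum of $\alpha$-th powers of at most $2k$ eigenvalues of the direct sum. By monotonicity of eigenvalues and the inequality $(a+b)^\alpha\le a^\alpha+b^\alpha$, it is at most
$$\operatorname{tr}(X+Y)^\alpha+2k(2\Lambda\eta)^\alpha .$$
The Rotfel'd inequality [Bha97, Chapter IV] states that $\operatorname{tr}(X+Y)^\alpha\le\operatorname{tr}X^\alpha+\operatorname{tr}Y^\alpha$ for positive semidefinite $X,Y$ and $0<\alpha\le1$. Also $\lambda_s(X)\le\Lambda\lambda_s(\Sigma_0)$ and $\lambda_s(Y)\le\gamma^2\Lambda\lambda_s(\Sigma_0)$. Therefore
$$\operatorname{tr}(X+Y)^\alpha\le\Lambda^\alpha(1+\gamma^{2\alpha})\,\Phi(\Sigma)=e^{0.1}(1+e^{-3})\,\Phi(\Sigma)\le1.2\,\Phi(\Sigma).$$
Finally, $2(2\Lambda)^\alpha\le2e^{0.2}<3$. ∎

### 5.2 Finishing the Proof of Theorem 4.2

The recursion has depth at most $d$ and branching $O(n/\gamma)$. Each call handles matrices of dimension at most $(n+1)^d$. This gives the running time.

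Fix $x$, and let $t_i^*$ be the net point closest to $x_i$. Start at the root, and as long as some guess $(i,t_i^*)$ is light, follow it. Let $\Sigma'$ be the form reached after $j$ steps. By Lemma 5.1 it $2^jk$-dominates $x$, and $\lambda_{k+1}(\Sigma')\le\eta$. Taking $p=1$ shows that $\lambda_1(\Sigma')\ge1/(2^jk)$. Hence
$$(2^jk)^{-\alpha}\le\Phi(\Sigma')\le(2/3)^j\,k^{1+\alpha}.\tag{2}$$
Since $\alpha\le1/48$, this forces $j\le2.7\ln k<d$. So the path stops before the degree runs out, at a form $\Sigma'$ for which every guess $(i,t_i^*)$ is heavy.

At this call the algorithm adds a point $(t_1,\dots,t_n)$ made of heavy guesses. Suppose $|t_i-t_i^*|\ge\xi$ for some $i$. Lemma 5.2 gives
$$\tfrac43\Phi(\Sigma')<1.2\,\Phi(\Sigma')+3k\eta^\alpha .$$
Then $\Phi(\Sigma')<25k\eta^\alpha=(2^dk)^{-\alpha}$, which contradicts (2). Thus $|t_i-x_i|\le\xi+\gamma\le2\xi$ for every $i$. ∎

## 6 Hardness of Recovering Stable Signals

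This section does not use the parameters in (1). We identify true with $+1$ and false with $-1$. The reduction is summarized by the next theorem.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Let $\Psi$ be a 3-CNF formula on $r$ variables, with $r$ sufficiently large. Let $I\subseteq[r]$ be nonempty and let $d\ge3$. For some $N=r^{\Theta(d^3)}$, we can compute in time $N^{O(d)}$ real tensors $\tilde M_1,\dots,\tilde M_d$ and orthonormal functions $S_j\in V_N$ for $j\in I$. If $\Psi$ has exactly one satisfying assignment $w$, then some $f\in V_N$ with $\|f\|\le1$ satisfies:*

1. *$\big\|f-0.9\,|I|^{-1/2}\sum_{j\in I}w_jS_j\big\|\le1/r$;*
2. *$f$ is $(1/r,N^{-C})$-stable;*
3. *$\|M_j(f)-\tilde M_j\|\le2^{-r^d}$ for all $j\le d$.*

*Proof of Theorem 2.6.* By the Valiant–Vazirani theorem [VV86], it suffices to find the solution of a formula that has exactly one. Fix a binary code that can be encoded, and decoded from a $1/10$ fraction of errors, in polynomial time [For66]. Add variables and defining clauses for the gates of the encoder, and let $I$ index its outputs. The new formula $\Psi$ has a unique solution $w$, and $w_I$ encodes the original solution. Apply Theorem 6.1.

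Any $\tilde f$ with $\mathrm{dist}(f,\tilde f)\le0.1$ reveals the solution. Indeed, for some $R$ in a grid of mesh $0.001/N$, the function $R\tilde f$ is within $0.11$ of $0.9|I|^{-1/2}\sum_jw_jS_j$. The signs of $\langle R\tilde f,S_j\rangle$ then differ from $w_I$ in at most a $(0.11/0.9)^2<1/10$ fraction of positions. We decode for every $R$ in the grid and test the result on the formula.

Part 3 now follows from properties 2 and 3. For the other parts, suppose that the learner runs in time at most $\sigma^d$ and that $\sigma^{d+1}\le2^{r^d}$. By Lemma 3.3 we can simulate all of its samples from the $\tilde M_j$, with total variation error $O(1/\sigma)$. We then find the solution with probability $0.8$ in time $(N\sigma)^{O(d)}$. It remains to choose parameters that meet these two conditions for large $r$.

- For part 1, take $d$ to be a large constant.
- For the first claim of part 2, take $d=\lceil(\log r)^{10}\rceil$. Then $\log N=O(d^{3.1})$, so $(\log N)^{0.3}=o(d)$, and $N^{O(d)}$ is quasi-polynomial in $r$.
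- For the second claim of part 2, take $\sigma=N^{(\log N)^a}$, where $a$ and $d$ are large constants. ∎

### 6.1 Encoding a Formula in a Nonnegative Function

**Claim 6.2.** *Let $Z$ be the number of $t\in\mathbb Z^r$ with $\|t\|_1\le d$, so that $Z\le\min\{(2r+1)^d,2^{2r+d}\}$. In time $\mathrm{poly}(Z)$ we can find $b_1,\dots,b_r\in[Z]$ with $\sum_jt_jb_j\ne0$ for every such nonzero $t$.*

*Proof.* Choose the $b_j$ in order. Each $t$ whose last nonzero coordinate is $j$ rules out at most one value of $b_j$. ∎

Let $\mathbb T$ be the unit circle in $\mathbb C$. We allow $w\in\mathbb T^r$ and put $w_0=1$. Suppose $\Psi$ has $r'=O(r^3)$ distinct clauses, each written with exactly three literals, and let $s=2(r+r')+1$. For each $c\in\mathbb Z_s$ we define a function
$$A_c(w)=\operatorname{Re}\sum_{j=0}^ra_{cj}w_j .$$

- Each variable $j$ gets a pair $\pm c\ne0$ with $A_{\pm c}(w)=\operatorname{Re}(\pm iw_j)$.
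- Each clause gets a pair $\pm c\ne0$. Both $A_c$ and $A_{-c}$ equal $1$ plus the sum of the real parts of its three literals $\pm w_j$.
- For $c=0$ we take $a_{00}=4rs$ and $a_{0j}=4s$ for $j\ge1$. Thus $A_0\ge0$ on $\mathbb T^r$.

All of the $A_c(w)$ are nonnegative exactly when $w$ is a satisfying assignment.

Put $\theta_c=2\pi c/s$ and $\hat a_{jk}=\frac1s\sum_ca_{cj}e^{-ik\theta_c}$ for $0\le k<s$. These numbers are real because $a_{-c,j}=\overline{a_{cj}}$. They are at least $1$ because $|a_{cj}|\le3$ for $c\ne0$. Let $\nu_0=0$ and $\nu_j=(d+1)s\,b_j$, and define
$$q_w(\theta)=\operatorname{Re}\sum_{j=0}^r\sum_{k=0}^{s-1}w_j\,\hat a_{jk}\,e^{i(\nu_j+k)\theta}.$$
Since $s$ divides each $\nu_j$, we have $q_w(\theta_c)=A_c(w)$.

Let $B=r^{C_0d}$, where $C_0\ge3$ is a constant large enough that $B$ exceeds both $\sum\hat a_{jk}$ and $4(\max_j\nu_j+s)$. Set
$$p_w(\theta)=1-\cos s\theta+B^{-5}\big(q_w(\theta)+1/B\big)=\operatorname{Re}\sum_{k\ge0}\hat p_w(k)e^{ik\theta}.$$
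The coefficients $\hat p_w(k)$ are supported on disjoint blocks. Block $0$ is $\{0,\dots,s\}$, and block $j\ge1$ is $\nu_j+\{0,\dots,s-1\}$. Each coefficient in block $j$ is $w_j$ times a fixed real number of magnitude between $B^{-5}$ and $2$.

Finally we pass to the sphere, defining
$$P_w(x,y,z)=z^2+\operatorname{Re}\sum_k\hat p_w(k)(x+iy)^{4k}.$$
This is an even function in $V_B$ with $|P_w|\le4$, and its mean lies in $[4/3,3/2]$. Its component of degree $2$ is $z^2-1/3$. For $k\ge1$, its component of degree $4k$ is the $k$-th term of the sum.

**Lemma 6.3.** *If $w$ satisfies $\Psi$, then $P_w\ge0$.*

*Proof.* Let $t$ be the distance from $\theta$ to the nearest $\theta_c$. Then $1-\cos s\theta\ge t^2$. Also $q_w(\theta)\ge-B^2t$, since $q_w(\theta_c)\ge0$ and $|q_w'|\le B^2$. So
$$p_w(\theta)\ge t^2-B^{-3}t+B^{-6}>0.$$
The function $P_w-z^2$ is harmonic in $(x,y)$ and nonnegative on the unit circle. It is therefore nonnegative on the disc. ∎

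Conversely, nonnegativity together with the invariants determines $w$. We prove this in Appendix A.

**Lemma 6.4.** *There is an absolute constant $C_1$ with the following property. Let $w$ be the only satisfying assignment, and write $P=P_w$ and $\rho=B^{-C_1}$. Suppose $v\in V_B$ satisfies $v\ge-\rho$ and, for all $a,b,c$,*
$$\big|\|v_a\|^2-\|P_a\|^2\big|\le\rho,\qquad\Big|\int v_av_bv_c-\int P_aP_bP_c\Big|\le\rho .$$
*Then there are a rotation $R$ and $w'\in\mathbb T^r$ with $\|Rv-P_{w'}\|_\infty\le B^{-8}$ and $\|w'-w\|_\infty\le4/B$.*

### 6.2 Properties of Coherent States

Fix an odd degree $\ell$. The complexification of $\mathcal H_\ell$ is the representation $\mathrm{Sym}^{2\ell}(\mathbb C^2)$. For $\mathbf n\in S^2$, the *coherent state* $e_{\mathbf n}$ is the $2\ell$-th tensor power of the spin-$\frac12$ state pointing along $\mathbf n$. It is a unit vector, defined up to a phase. Up to phases we have $Re_{\mathbf n}=e_{R\mathbf n}$ and $\overline{e_{\mathbf n}}=e_{-\mathbf n}$. Moreover
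$$(2\ell+1)\,|\langle e_{\mathbf n},e_{\mathbf n'}\rangle|^2=\mathcal K_{2\ell}(\mathbf n\cdot\mathbf n').$$
Let $E_{\mathbf n}=\frac12(e_{\mathbf n}\otimes\overline{e_{\mathbf n}}+\overline{e_{\mathbf n}}\otimes e_{\mathbf n})$, which is a real symmetric tensor. The map in the next lemma is the classical Stratonovich–Weyl symbol [VG89].

**Lemma 6.5.** *There is an equivariant linear map $U$ from $\mathrm{Sym}^2\mathcal H_\ell$ to the even functions in $V_{2\ell}$ such that:*

1. *$\|UX\|^2=(2\ell+1)\|X\|^2$;*
2. *$(UE_{\mathbf n})_L(\mathbf x)=\mu_L(2\ell)^{1/2}Z_L(\mathbf n\cdot\mathbf x)$ for even $L\le2\ell$;*
3. *for real $h$, the function $u(h)=U(h\otimes h)$ has mean $\|h\|^2$ and satisfies $\sum_L\mu_L(2\ell)^{1/2}u(h)_L\ge0$.*

*Proof.* Define $(\mathcal QX)(\mathbf x)=(2\ell+1)\langle X,E_{\mathbf x}\rangle$. Then $\mathcal QE_{\mathbf n}$ is the even part of $\mathcal K_{2\ell}(\mathbf n\cdot\mathbf x)$. By Fact 2.1, $\mathcal Q\mathcal Q^*$ acts on $\mathcal H_L$, for even $L\le2\ell$, as the positive scalar $(2\ell+1)\mu_L(2\ell)$.

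Set $(UX)_L=\mu_L(2\ell)^{-1/2}(\mathcal QX)_L$. Then part 2 holds and $UU^*=(2\ell+1)I$. The domain and target both have dimension $(\ell+1)(2\ell+1)$, which gives part 1. The sum in part 3 is $\mathcal Q(h\otimes h)=(2\ell+1)|\langle h,e_{\mathbf x}\rangle|^2$, and its mean is $\|h\|^2$ by Schur's lemma. ∎

A product of coherent states has almost no low-degree part unless their directions nearly sum to zero. This is known as the closure condition [LS07]. We need a quantitative form.

**Lemma 6.6.** *Suppose $\|\mathbf n_1+\dots+\mathbf n_j\|\ge\delta>0$. The projection of $e_{\mathbf n_1}\otimes\dots\otimes e_{\mathbf n_j}$ onto the irreducible summands of degree at most $\ell\delta/2$ has norm at most $\exp(-\ell\delta^2/(8j))$.*

*Proof.* Let $\mathbf a$ be the unit vector along $\sum_i\mathbf n_i$, and let $J$ be the angular momentum operator about $\mathbf a$. On the summands in question, all eigenvalues of $J$ are at most $\ell\delta/2$.

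Our vector is a product of $2\ell j$ spin-$\frac12$ states. So its spectral measure for $J$ is the law of a sum of $2\ell j$ independent $\pm\frac12$ variables, with mean $\ell\sum_i\mathbf a\cdot\mathbf n_i\ge\ell\delta$. By Hoeffding's inequality, this sum is at most $\ell\delta/2$ with probability at most $\exp(-\ell\delta^2/(4j))$. That probability bounds the squared norm of the projection. ∎

### 6.3 A Square Root that Hides the Assignment

We now build $h_w\in\mathcal H_\ell$ so that $u(h_w)$ agrees with $P_w$ in low degrees. Set
$$L_0=B^{C_1+10},\qquad D=L_0^6,\qquad\beta_0=\frac1{2DL_0},\qquad W=\frac B{\beta_0},\qquad K=BW,\qquad\delta=B^{-C_2d^2},$$
where $C_2$ is a sufficiently large constant. Let $\ell$ be the least odd integer above $B^2/\delta^2$, and let $N=2\ell$. Then $N=r^{\Theta(d^3)}$, $\ell\ge D$ and $\ell\delta/2\ge L_0$.

Call a quantity *negligible* if it is at most $N^{O(d)}e^{-B}$. For large $r$, negligible quantities are much smaller than both $2^{-r^d}$ and $1/N$. The bound of Lemma 6.6 is negligible for $j\le2d$.

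We place coherent states along a spiral. For $k\in\mathbb Z$, let $\mathbf n_k$ be the point with height $z_k=(k\bmod D)/D$ and longitude $k\beta$, where $\beta$ is chosen as follows.

**Claim 6.7.** *In time $\mathrm{poly}(N)$ we can find $\beta\in[\beta_0,2\beta_0]$ such that $\|\sum_{|k|\le K}t_k\mathbf n_k\|\ge\delta$ for every nonzero integer vector $t$ with $\|t\|_1\le2d$.*

*Proof.* The horizontal part of the sum is $F(\beta)=\sum_kt_k\sqrt{1-z_k^2}\,e^{ik\beta}$. It has at most $2d$ terms, and one of its coefficients has magnitude at least $1/D$.

The Turán–Nazarov inequality [Naz93] gives an absolute constant $A$ with the following property. If $F$ is a trigonometric polynomial with $j$ terms and $E\subseteq[0,2\pi)$ has normalized measure $|E|>0$, then the magnitudes of the coefficients of $F$ sum to at most $(A/|E|)^{j-1}\sup_E|F|$.

So the set where $|F|<2\delta$ has measure at most $A(2\delta D)^{1/(2d)}$. There are $B^{O(d)}$ vectors $t$. For large $C_2$ these sets do not cover $[\beta_0,2\beta_0]$. Since $|F'|\le2dK$, scanning a grid of spacing $\delta/(4dK)$ finds a suitable $\beta$. ∎

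We weight the spiral by the Gaussian $G(k)=e^{-k^2/(2W^2)}/(W\sqrt{2\pi})$. The tail $\sum_{|k|>K}G(k)$ is negligible.

**Claim 6.8.** *Let $k_1,\dots,k_j$ be integers, with $1\le j\le d$, and let $a$ be an integer with $0<|a|\le2L_0$. Then both*
$$\Big|\sum_{t\in D\mathbb Z}e^{ia\beta t}\prod_{i\le j}G(k_i+t)\Big|\qquad\text{and}\qquad\Big|\sum_{t\in D\mathbb Z}G(k_1+t)-\frac1D\Big|$$
*are negligible.*

*Proof.* The product is a Gaussian in $t$. Its Fourier transform at $\omega$ has magnitude at most $e^{-W^2\omega^2/(2j)}$. By Poisson summation, the first sum is bounded by the sum of these values over $\omega=2\pi b/D-a\beta$ with $b\in\mathbb Z$. Since $\beta_0\le|a\beta|\le\pi/D$, we have $|\omega|\ge\beta_0\max(1,|b|)$. As $W\beta_0=B$, the total is $O(e^{-B^2/(2d)})$. The second sum is handled in the same way, with the term $b=0$ contributing $1/D$. ∎

Write $e_k=e_{\mathbf n_k}$, with any choice of phases. For $w\in\{\pm1\}^r$ define
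$$h_w=\sum_{|k|\le K}\sqrt{G(k)P_w(\mathbf n_k)/2}\ \,(e_k+\overline{e_k}).$$
If $w$ satisfies $\Psi$, then $h_w$ is real by Lemma 6.3. For other $w$ some of the square roots may be imaginary. We extend $u$ and $M_j$ to complex vectors as polynomial maps, without conjugation.

**Lemma 6.9.** *For every $L\le L_0$ we have $\|u(h_w)_L-(P_w)_L\|=O(L_0^{-3})$.*

*Proof.* Both terms vanish for odd $L$, so let $L$ be even. Expand $h_w\otimes h_w$. The terms pairing $e_k$ with $\overline{e_k}$ add up to $\sum_kG(k)P_w(\mathbf n_k)E_{\mathbf n_k}$. By Claim 6.7 and Lemma 6.6, the other terms are negligible in degrees up to $L_0$. By Lemma 6.5, up to negligible error,
$$u(h_w)_L(\mathbf x)=\mu_L(2\ell)^{1/2}\sum_{k\in\mathbb Z}G(k)F(\mathbf n_k),\qquad F(\mathbf n)=P_w(\mathbf n)Z_L(\mathbf n\cdot\mathbf x).$$
The function $F$ is even, has degree at most $2L_0$, and is bounded by $O(L_0)$.

Expand $F$ in a Fourier series in the longitude, and split the sum according to $k\bmod D$. By Claim 6.8, only the longitudinal average $F_0(z)$ contributes. Up to negligible error the sum is $\frac1D\sum_{k=0}^{D-1}F_0(k/D)$.

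Now $F_0$ is an even polynomial, and Markov's inequality for polynomials gives $|F_0'|=O(L_0^3)$. So this Riemann sum is within $O(L_0^3/D)=O(L_0^{-3})$ of $\int_0^1F_0=\int F=(P_w)_L(\mathbf x)$. Finally, $\mu_L(2\ell)=1-O(L_0^2/\ell)$. ∎

**Lemma 6.10.** *For all $w,w'\in\{\pm1\}^r$ and $1\le j\le2d$, the difference $M_j(h_w)-M_j(h_{w'})$ is negligible.*

*Proof.* Expand $h_w^{\otimes j}$. Call a term *balanced* if each $e_k$ occurs in it as often as $\overline{e_k}$. Averaging over rotations is the projection onto degree $0$. So by Claim 6.7 and Lemma 6.6, the unbalanced terms contribute negligibly.

A balanced tensor does not depend on the phases of the $e_k$. Adding $t\in D\mathbb Z$ to all of its indices rotates it about the $z$-axis, and so does not change its average. Group the balanced terms into classes under these shifts. There are at most $(4K+2)^j$ classes. Including the shifts that leave $[-K,K]$ makes a negligible change. After this change, the coefficient of a class is
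$$2^{-j/2}\sum_{t\in D\mathbb Z}\ \prod_{i\le j/2}G(k_i+t)\,P_w(\mathbf n_{k_i+t}),$$
where $k_1,\dots,k_{j/2}$ are the unconjugated indices of a representative.

Expand each factor $P_w(\mathbf n_{k_i+t})$ into exponentials in $t$. Their product is a sum of $B^{O(d)}$ terms. Each is a constant independent of $w$, of magnitude at most $2^d$, times
$$\Big(\prod_iw_{j_i}\Big)e^{ia\beta t},\qquad a=4\sum_i\pm(\nu_{j_i}+k_i'),\qquad0\le k_i'\le s .$$
Here $|a|\le dB\le2L_0$. By Claim 6.8, the terms with $a\ne0$ contribute negligibly.

Suppose $a=0$. The $\nu_j$ are multiples of $(d+1)s$ and $|\sum_i\pm k_i'|\le ds$, so $\sum_i\pm\nu_{j_i}=0$. By Claim 6.2, each nonzero index occurs an even number of times among the $j_i$. Then $\prod_iw_{j_i}=1$, and the term does not depend on $w$. ∎

### 6.4 Proof of Theorem 6.1

For $j\in I$, let $S_j$ be $\operatorname{Re}(x+iy)^{4\nu_j}$ scaled to unit norm. Define a linear map $\mathcal A$ on $V_N$ that multiplies each $\mathcal H_L$ by a scalar. For $L=4\nu_j$ with $j\in I$, choose the scalar so that
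$$\mathcal A(P_w)_L=0.9\,|I|^{-1/2}w_jS_j .$$
This scalar does not depend on $w$. It lies between $1$ and $B^6$, because $\hat a_{j0}\in[1,7]$ and $\int(x^2+y^2)^L\ge1/(L+1)$. We call these degrees *amplified*. On every other degree the scalar is $N^{-2}$. Put
$$f_w=\mathcal A\big(h_w+u(h_w)\big).$$
The two summands occupy different degrees, since $\ell$ is odd. From now on $w$ is the unique satisfying assignment, $h=h_w$ and $f=f_w$.

**Property 1.** By Lemmas 6.5 and 6.9 we have $\|h\|^2\in[1,2]$ and $\|u(h)\|=O(\sqrt N)$. So the unamplified part of $f$ has norm at most $1/N$. By Lemma 6.9, the amplified part is within $1/B$ of $0.9|I|^{-1/2}\sum_jw_jS_j$. This proves property 1, and also $\|f\|\le1$.

**Property 3.** The map $h_w\mapsto f_w$ is an equivariant quadratic polynomial that does not depend on $w$. So for $j\le d$, the tensor $M_j(f_w)$ is a fixed linear function of $M_1(h_w),\dots,M_{2d}(h_w)$, of norm $N^{O(d)}$. Let $\mathbf 1$ be the all-true assignment, and let $\tilde M_j$ be the real part of $M_j(f_{\mathbf 1})$. Property 3 follows from Lemma 6.10.

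To compute $\tilde M_j$, we evaluate the explicit formulas above and integrate a trigonometric polynomial of degree $O(dN)$ in the Euler angles. Working with $\mathrm{poly}(N)$ bits of precision, this takes time $N^{O(d)}$.

**Property 2.** Suppose $\|T(g)-T(f)\|\le N^{-C}$. Put $f'=\mathcal A^{-1}f=h+u(h)$ and $g'=\mathcal A^{-1}g$. Then $\|T(g')-T(f')\|\le N^{6-C}$. So an invariant cubic form with coefficients of size $N^{O(1)}$ takes values within $N^{O(1)-C}$ of each other at $f'$ and $g'$.

Apply this first to the cube of the mean, which is at least $1$ for $f'$. It shows that the means are close. Apply it next to the mean times the squared norm of the degree-$L$ component. It shows that $\|g'_L\|^2$ is within $N^{O(1)-C}$ of $\|f'_L\|^2$.

Let $h'=g'_\ell$, and let $v$ be the even part of $g'$. By Lemma 6.5,
$$\|v-u(h')\|^2=\|v\|^2-2\langle v,u(h')\rangle+(2\ell+1)\|h'\|^4 .$$
The middle term is an invariant cubic form, and the same expression vanishes for $f'$. We can therefore choose the absolute constant $C$ so that:

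- $\|v-u(h')\|\le1/N$;
- the squared norms $\|g'_L\|^2$ and the integrals $\int g'_ag'_bg'_c$ are within $N^{-2}$ of their values for $f'$.

Convolving the inequality of Lemma 6.5 with $\mathcal K_{L_0}$ gives
$$\sum_{L\le L_0}\mu_L(L_0)\,\mu_L(2\ell)^{1/2}\,u(h')_L\ge0 .$$
We modify this sum in three steps, bounding each change in the supremum norm with Fact 2.1.

1. Replace $u(h')$ by $v$. This costs $O(L_0/N)$.
2. Drop the degrees $B<L\le L_0$. Lemma 6.9 gives $\|v_L\|=O(L_0^{-3})$ there, so this costs $O(L_0^{-3/2})$.
3. Replace the remaining multipliers by $1$. They are $1-O(B^2/L_0)$ and $\|v_L\|=O(1)$, so this costs $O(B^4/L_0)$.

Hence $v_{\le B}=\sum_{L\le B}v_L$ is at least $-B^{-C_1}$ everywhere. By Lemma 6.9 it also satisfies the other hypotheses of Lemma 6.4. We obtain $R$ and $w'$ with $\|Rv_{\le B}-P_{w'}\|\le B^{-8}$ and $\|w'-w\|_\infty\le4/B$.

On the amplified degrees, $Rg$ is within $B^{-2}$ of $\mathcal AP_{w'}$, which is within $4/B$ of $\mathcal AP_w$, which is within $1/B$ of $f$. The unamplified parts of $f$ and $g$ have norm at most $1/N$. So $\mathrm{dist}(f,g)=O(1/B)\le1/r$. ∎

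## 7 Further Discussion

### 7.1 Multiple Shells and Mixtures

Our algorithm uses the structure of the signal only through Lemma 3.4. It therefore extends to the other models of [LM21].

**Corollary 7.1.** *Theorems 2.4 and 2.5 hold for signals with $S$ shells that rotate together, with an extra factor $S^{O(\log N)}$ in the cost. For a mixture of such signals with weights at least $w_{\min}$, we can compute a list containing an $\epsilon$-approximation to every component, with probability $0.99$, using time and samples*
$$\big(NS\sigma/(\epsilon w_{\min})\big)^{O(\log(N/w_{\min}))}.$$

*Proof.* Adding shells multiplies $n$ by $S$ and does not affect Lemma 3.4. For a mixture, the moment matrix is the weighted average of the moment matrices of at most $1/w_{\min}$ components. With $k=\lceil(2dN+1)^3/w_{\min}\rceil$, it has rank at most $k$ and $k$-dominates each component. Choose the least $d$ with $d\ge3\ln k$ and proceed as before. ∎

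### 7.2 Is the Exponent Optimal?

For list recovery it is, with no complexity assumption.

**Proposition 7.2.** *There is an absolute constant $c>0$ such that the following holds for large $N$, $\sigma\ge N$ and $\epsilon\le1/N$. Suppose a procedure uses at most $\sigma^{c\log N}$ samples and, for every $f$, outputs with probability $0.9$ a list containing some $g$ with $\mathrm{dist}(f,g)\le\epsilon$. Then it sometimes outputs a list of size at least $\epsilon^{-c\log N}$.*

*Proof.* Apply Claim 6.2 with $r=d=\lfloor\frac13\log_2N\rfloor$, so that $b_j\le N$. For $w\in\mathbb T^r$, let $f_w$ be the sum of the functions $\operatorname{Re}\big(w_j(x+iy)^{b_j}\big)$, each scaled to norm $r^{-1/2}$.

For $j\le d$, averaging $f_w^{\otimes j}$ over rotations about the $z$-axis removes every term that depends on $w$. So $M_1(f_w),\dots,M_d(f_w)$ do not depend on $w$. By Lemma 3.3, the distributions $\mathcal D_{f_w}$ are within $O(\sigma^{-d-1})$ of each other. Thus the list computed from samples of $f_{\mathbf 1}$ is correct for each $f_w$ with probability at least $0.8$. Some fixed list is then correct for at least half of $\mathbb T^r$.

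We may discard list elements of norm above $2$. The orbit of any other element is covered by $O(N/\epsilon)^3$ balls of radius $\epsilon$. The set of $w$ for which $f_w$ lies in a given ball of radius $2\epsilon$ has measure at most $(4\epsilon\sqrt r)^r$. So the list has size at least $\Omega(\epsilon/N)^3(4\epsilon\sqrt r)^{-r}=\epsilon^{-\Omega(\log N)}$. ∎

For stable signals, our results place the optimal exponent between $(\log N)^{0.3}$ and $O(\log N)$, and we have not determined its order. Our hard signals are also determined by their invariants only to accuracy $1/r$, since the phases of the coherent states are left free. We do not know whether hardness persists for signals that are $(\epsilon,\mathrm{poly}(\epsilon/N))$-stable for all $\epsilon$ at once.

## Appendix A: Omitted Proof of Lemma 6.4

We write $O^*(\cdot)$ to hide factors $B^{O(1)}$ whose exponents do not depend on $C_1$. Every component of $v$ has norm at most $5$. If $P_a=0$ then $\|v_a\|\le\sqrt\rho$. Comparing cubes gives $|v_0-P_0|=O(\rho)$.

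**Step 1: the axis.** Write $v_2(\mathbf x)=\mathbf x^\top X\mathbf x$ with $X$ symmetric and traceless. The eigenvalues of $X$ have the form $\lambda\cos(t+2\pi j/3)$ for $j=0,1,2$, with $\lambda\ge0$ and $0\le t\le\pi/3$. Direct integration gives
$$\|v_2\|^2=\frac{\lambda^2}5,\qquad\int v_2^3=\frac2{35}\lambda^3\cos3t .$$
For $P_2=z^2-1/3$ we have $\lambda=2/3$ and $t=0$. So for $v_2$ we have $\lambda=2/3+O(\rho)$ and $t=O(\sqrt\rho)$. After rotating $v$, we may assume that $\|v_2-P_2\|_\infty=O(\sqrt\rho)$.

**Step 2: the shape of each harmonic.** Let $a=4k$, where $k\ge1$ and $\hat p_w(k)\ne0$. The quadratic form $\int z^2|Y|^2$ on harmonics of degree $a$ is diagonal in the usual basis $Y_{am}$, with entries
$$\frac{2a^2+2a-1-2m^2}{(2a-1)(2a+3)} .$$
The smallest entry is $1/(2a+3)$, attained at $m=\pm a$. The others exceed it by at least $2/(2a+3)$. By Step 1,
$$\int\Big(z^2-\frac1{2a+3}\Big)v_a^2=\int v_2v_a^2+\Big(\frac13-\frac1{2a+3}\Big)\|v_a\|^2+O(\sqrt\rho).$$
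With $P$ in place of $v$, the two main terms on the right sum to zero. So the left side is $O(\sqrt\rho)$. Hence, for some $c_k\in\mathbb C$,
$$\big\|v_a-\operatorname{Re}\big(c_k(x+iy)^a\big)\big\|=O^*(\rho^{1/4}).$$

**Step 3: the phases.** Let $\chi=x+iy$ and $s_a=\int|\chi|^{2a}$, which lies in $[1/(a+1),1]$. For $a,b\ge1$,
$$\|\operatorname{Re}(c\chi^a)\|^2=\frac{s_a|c|^2}2,\qquad\int\operatorname{Re}(c\chi^a)\operatorname{Re}(c'\chi^b)\operatorname{Re}(c''\chi^{a+b})=\frac{s_{a+b}}4\operatorname{Re}(cc'\overline{c''}).$$
The nonzero $\hat p_w(k)$ are real and have magnitude at least $B^{-5}$. The first identity therefore gives $c_k=\omega_k\hat p_w(k)+O^*(\rho^{1/4})$ for some $\omega_k\in\mathbb T$. Rotating about the $z$-axis, we may assume that $\omega_1=1$.

Suppose that $k\ge1$ and $k+1$ lie in the same block. The second identity, with $a=4$ and $b=4k$, gives
$$\operatorname{Re}(\omega_k\overline{\omega_{k+1}})\ge1-O^*(\rho^{1/4}).$$
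So $|\omega_{k+1}-\omega_k|=O^*(\rho^{1/8})$. It follows that $\omega_k$ is within $O^*(\rho^{1/8})$ of $1$ on block $0$, and of $\omega_{\nu_j}$ on block $j$. Put $w_j'=\omega_{\nu_j}w_j$. Then $\|v-P_{w'}\|_\infty=O^*(\rho^{1/8})$, which is at most $B^{-8}$ for large $C_1$.

**Step 4: the formula.** Evaluate at the point of the equator with longitude $\theta_c/4$. Since $v\ge-\rho$,
$$B^{-5}\big(A_c(w')+1/B\big)=p_{w'}(\theta_c)\ge-\rho-B^{-8}.$$
So $A_c(w')\ge-2/B$ for every $c$. The variable constraints give $|\operatorname{Im}w_j'|\le2/B$. Thus $w'$ is within $4/B$ of a sign vector $w''$ in every coordinate. Each clause constraint then has $A_c(w'')\ge-14/B$, whereas a violated clause would give $A_c(w'')=-2$. So $w''$ satisfies $\Psi$, and hence $w''=w$. ∎
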